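# Adaptive Neural Control with Desired Approximation: The Critical Plant Order for Boundedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Zou proposed a desired-approximation neural controller for $n$th-order plants with a state-dependent input gain, and stated that its closed loop is always bounded. The time integral that serves as their Lyapunov function can be negative. This paper determines the orders for which boundedness nevertheless holds, for gains that lie between two unknown positive constants and have unrestricted derivatives. With integral adaptation and references whose $n$th derivative is uniformly continuous, the loop is bounded for all plants, tunings and Hurwitz error filters if and only if $n\le3$. In the same setting, an explicit filter restores boundedness in every order, whereas the usual filter $(s+c)^{n-1}$ is safe for $n\le5$ and admits unbounded solutions for all large $n$. If the $n$th derivative of the reference is merely bounded, the critical order drops to one, for both integral and incremental adaptation. Counterexamples exist for every tuning and all networks of smooth, bounded, nonnegative basis functions with a bias node.

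**Keywords:** Adaptive neural control, desired approximation, state-dependent input gain, filtered error, integral Lyapunov functions.

## 1. Introduction

Leakage and nonlinear damping are standard means of keeping an adaptive loop bounded [2, 3, 4]. Their analysis rests on a cancellation between the tracking error and the adaptation law, and classical examples show that adaptive loops can diverge outside the assumptions of such an analysis [2, 5]. An input gain that depends on the state disturbs this cancellation.

Several remedies are known. One may assume a bound on the time derivative of the gain [6]. In [7], the gain is integrated with respect to the error variable, and the network approximates the resulting terms on a compact set. Funnel control [8] and deadzone-adapted disturbance suppression [9] use a variable feedback gain instead.

Building on desired compensation [10, 11], Sun and Zou [1] feed the networks with the desired state only. They handle the gain through an integral with respect to time, taken from [12], and update the weights by an integral law or by an incremental law of the type in [13]. Their Theorems 1 and 2 assert global boundedness for every order, tuning and Hurwitz error filter. The time integral need not be positive, so these assertions are left without proof. We ask for which orders they are true.

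The answer comes from a particular feature of this controller. Its damping contains the product of the filtered error $z$ and the square of a second signal $\nu$. At large amplitude, this forces either $z$ or $\nu$ to be relatively small. The error then switches between two linear dynamics, both determined by the filter alone. We study this limit by rescaling and compactness, as in the blow-up method of [15] and the fluid limits of [16]. We know of no earlier result in which the boundedness of such a loop is decided by the order or by the choice of Hurwitz filter.

For gains bounded above and away from zero, there are three contributions.

1) With integral adaptation and uniformly continuous $y_d^{(n)}$, the loop is globally ultimately bounded for $n\le3$, and for every $n$ under an explicit condition on the filter. No condition is placed on the tuning, the ratio of the gain bounds, or the derivatives of the gain (Theorem 1).

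2) In the same setting, every $n\ge4$ has a Hurwitz filter for which no tuning excludes exponential divergence, for a class of networks that includes Gaussian networks with a bias node. For large $n$, the textbook filter $(s+c)^{n-1}$ of [14] is such a filter (Theorem 2).

3) If $y_d^{(n)}$ is only bounded, as assumed in [1], unconditional boundedness holds exactly for $n=1$, under either adaptation law (Theorem 3). In particular, Theorems 1 and 2 of [1] fail as stated for every $n\ge2$.

## 2. Preliminaries: Time Integrals Versus State Integrals

For an error $z$ with $z(0)=0$ and a gain $g>0$, the function used in [1] is

$$V(t)=\int_0^t g(x(s))\,z(s)\dot z(s)\,ds. \tag{1}$$

Three observations guide our analysis.

i) If the weight is a function of $z^2$ alone, a change of variable gives $V\ge0$. This is the situation covered by [1, Lemma 1].

ii) In general $V$ depends on the path. If $z$ rises from $0$ to $1$ where $g=1$ and returns to $0$ where $g=2$, then $V=-1/2$.

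iii) A state integral, as in [7], has an extra term in its derivative. Integration by parts bounds this term without differentiating the weight, so discontinuous weights are allowed.

The next lemma makes iii) precise. Write $z_\pm=\max(\pm z,0)$.

**Lemma 1.** *Let $z,p\in C^1[s,t]$, and let $h$ be the indicator of an open subset of $\mathbb R$. Then*

$$\Big|\int_s^t h(z-p)\,z_\pm\,\dot z\Big|\le\|z\|_\infty\Big(|z(t)-z(s)|+2\int_s^t|\dot p|\Big).$$

**Proof.** By symmetry and dominated convergence, it suffices to treat $z_+$ and a smooth $h$ with values in $[0,1]$. Put $U(z,p)=\int_0^z r_+h(r-p)\,dr$. Then

$$U_z=z_+h(z-p),\qquad U_p=-z_+h(z-p)+\int_0^{z_+}h(r-p)\,dr,$$

so $|U_z|,|U_p|\le|z|$. The integral to be estimated equals the increment of $U$ minus $\int U_p\dot p$, which gives the bound. ∎

## 3. Desired Approximation with Integral Adaptation

The plant is

$$\dot x_i=x_{i+1}\ (i<n),\qquad g(x)\dot x_n=f(x)+u,\qquad y=x_1. \tag{2}$$

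Let $x_d=(y_d,\dots,y_d^{(n-1)})$, $e=x-x_d$, $m=n-1$ and $D=d/dt$. The *filter* is a Hurwitz polynomial

$$P(s)=s^m+Q(s),\qquad Q(s)=\lambda_ms^{m-1}+\dots+\lambda_1.$$

Put $e_f=P(D)e_1$ and $e_f^*=e_f(0)\zeta(t)$, where $\zeta\in C^1$, $\zeta(0)=1$, and $\zeta=0$ on $[\Delta,\infty)$. Define

$$z=e_f-e_f^*,\qquad v=Q(D)e_1,\qquad \mu=\dot v,\qquad \nu=\mu-y_d^{(n)}-\dot e_f^*.$$

Thus $z(0)=0$ and $\dot z=\dot x_n+\nu$.

Stack the weights as $W=(\hat W_f,\hat W_g)$ and the regressors as $S=(S_f(x_d),\nu S_g(x_d))$. Write

$$\psi=W^TS=\hat f+\hat g\nu,\qquad \hat f=\hat W_f^TS_f(x_d),\quad \hat g=\hat W_g^TS_g(x_d).$$

The controller and the integral law of [1] are

$$u=-\kappa z-\frac{z\varrho^2}{\sqrt{z^2\varrho^2+\varepsilon_\varrho^2}}-\psi,\qquad \varrho=l_f(x,x_d)+l_g(x,x_d)|\nu|+\frac{|z|(1+\nu^2)}{4\eta}, \tag{3}$$

$$\dot W=\Gamma(zS-\Sigma W). \tag{4}$$

A *tuning* consists of $\zeta$, the constants $\kappa,\eta,\varepsilon_\varrho>0$, and the positive diagonal matrices $\Gamma$ and $\Sigma=\operatorname{diag}(\sigma_fI,\sigma_gI)$.

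**Assumption 1.** $f,g\in C^1$, and $0<a\le g\le b$ for some unknown constants $a,b$.

**Assumption 2.** $S_f,S_g,l_f,l_g$ are continuous. For $h\in\{f,g\}$, we have $|h(\chi_1)-h(\chi_2)|\le l_h(\chi_1,\chi_2)$ and $l_h(\chi,\chi)=0$.

**Assumption 3.** $y_d,\dots,y_d^{(n)}$ are continuous and bounded.

We call the reference *regular* if, in addition, $y_d^{(n)}$ is uniformly continuous. The closure of the range of $x_d$ is denoted by $\Omega_d$.

**Remark 1.** The bounds $a,b$ are not assumed in [1], and the controller does not use them. They restrict our positive results and strengthen our counterexamples.

### 3.1. The closed loop at large amplitude

Let

$$\xi=(e_1,\dots,e_m),\qquad q=|z|\sqrt{1+\nu^2},\qquad E=\tfrac12W^T\Gamma^{-1}W,\qquad N=|e|+|W|.$$

The constants $c,C>0$ may change from line to line. In Sections 3.1 and 3.2, all constants are independent of $\kappa$ and of the solution.

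**Lemma 2.** *Under Assumptions 1–3, solutions of (2)–(3) satisfy*

$$g\,z\dot z\le-\kappa z^2-\frac{q^2}{8\eta}-z\psi+d, \tag{5}$$

$$z\dot z\le-\frac1b\Big(\kappa z^2+\frac{q^2}{16\eta}\Big)+C(1+|W|^2), \tag{6}$$

*for a constant $d$. Under (4), there is $\alpha>0$ with*

$$\dot E\le z\psi-\alpha E,\qquad |\dot W|\le C(q+|W|). \tag{7}$$

*Solutions of (2)–(4) exist for all $t\ge0$, and $N(t)\le Ce^{C(t-\Delta)}(1+N(\Delta))$ for $t\ge\Delta$.*

**Proof.** We have $g\dot z=f+g\nu+u$. Let $F=\max_{\Omega_d}|f|$. The inequality $r-r^2/\sqrt{r^2+\varepsilon_\varrho^2}\le\varepsilon_\varrho$, applied to $r=|z|\varrho$, gives

$$g\,z\dot z\le-\kappa z^2-\frac{q^2}{4\eta}+|z|(F+b|\nu|)+\varepsilon_\varrho-z\psi.$$

Young's inequality yields (5) with $d=\varepsilon_\varrho+2\eta(F^2+b^2)$. To obtain (6), use $|z\psi|\le C|W|q$, apply Young's inequality again, and divide by $g$. The estimates (7) follow from (4).

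Finally, $L=|\xi|^2+z^2+E$ satisfies $\dot L\le C(1+L+e_f^{*2})$. This proves the remaining assertions. ∎

For the rest of Section 3, let $n\ge2$ and $\lambda=\lambda_m$. Since $P-sQ/\lambda$ has degree less than $m$, there is a linear function $p=p(\xi)$ such that

$$e_f=p+\mu/\lambda. \tag{8}$$

A *large sequence* consists of solutions, possibly with different values of $\kappa$, and intervals $[t_j-T_j,t_j]\subset[\Delta,\infty)$ on which $N\le R_j$, where $T_j,R_j\to\infty$. For a signal $h$ of the $j$th solution, write $h^j(t)=h(t_j+t)/R_j$.

The functions $\xi^j$ are uniformly bounded and uniformly Lipschitz. By (6), $q^j$ is bounded in $L^2_{\rm loc}(-\infty,0]$. By (7), the $W^j$ are therefore equicontinuous on compact intervals. Since $|z\mu|\le Cq$, we also have

$$z^j\mu^j\to0\quad\text{in }L^2_{\rm loc}. \tag{9}$$

Let $\mathcal B$ be the set of locally uniform limits $\bar\xi:(-\infty,0]\to\mathbb R^m$ of $\xi^j$, over all large sequences. It is invariant under the shifts $\bar\xi\mapsto\bar\xi(\cdot-s)$, $s\ge0$. A diagonal argument shows that it is closed under locally uniform convergence.

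Relation (9) does not exclude a large constant error. The next lemma does, and it is the only step that uses regularity of the reference.

**Lemma 3.** *Let Assumptions 1–3 hold with a regular reference. If $\xi^j$ converges to a constant $\bar\xi$ along a large sequence, then $\bar\xi=0$, and $N^j(0)\to0$ along a subsequence.*

**Proof.** Here $\mu^j=\dot v^j\to0$ weakly. By (8),

$$(\mu^j)^2/\lambda=z^j\mu^j-p^j\mu^j,$$

so (9) gives $\mu^j\to0$ in $L^2_{\rm loc}$. Hence $z^j\to\bar p=p(\bar\xi)$ in $L^2_{\rm loc}$. As $\dot\xi^j$ is linear in $(\xi^j,z^j)$, it also converges in $L^2_{\rm loc}$, and its limit must be zero. Pass to a subsequence with $z^j\to\bar p$ almost everywhere.

We claim that

$$(z^j\psi^j)_+\to0\quad\text{in }L^1_{\rm loc}(-\infty,0]. \tag{10}$$

Take a compact interval whose endpoints are points of convergence of $z^j$, and divide it at such points into cells of length at most $\ell$. We have

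$$\psi^j=\hat f^j+\hat g^j\big(\lambda R_j(z^j-p^j)-y_d^{(n)}(t_j+\cdot)\big).$$

On each cell, define $\psi_0^j$ by freezing $\hat f^j$, $\hat g^j$ and $y_d^{(n)}(t_j+\cdot)$ at the left endpoint. These three families are bounded and equicontinuous. Therefore

$$|z^j(\psi^j-\psi_0^j)|\le\omega(\ell)\,q^j,$$

where $\omega(\ell)$ is independent of $j$ and tends to zero with $\ell$. By (5),

$$g\,z^j\dot z^j\le-z^j\psi_0^j+\delta_j,\qquad \delta_j=2\eta\,\omega(\ell)^2+d/R_j^2.$$

On the set $\mathcal G=\{z^j\psi_0^j>0\}$, division by $g$ gives

$$z^j\psi_0^j\le-b\,z^j\dot z^j+b\delta_j/a.$$

Within a cell, $\psi_0^j$ is an affine function of $z^j-p^j$. Hence

$$1_{\mathcal G}\,z^j=h_1(z^j-p^j)\,z^j_+-h_2(z^j-p^j)\,z^j_-$$

for indicators $h_1,h_2$ of open sets. The increment of $z^j$ over the cell tends to zero, as does $\int|\dot p^j|$. By Lemma 1, the integral of $1_{\mathcal G}z^j\dot z^j$ over the cell tends to zero. Summing over the cells, we obtain

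$$\limsup_j\int(z^j\psi^j)_+\le C\big(\omega(\ell)+\omega(\ell)^2\big).$$

Now let $\ell\to0$. The restriction on the endpoints can be dropped because $|z^j\psi^j|\le Cq^j$ is bounded in $L^2_{\rm loc}$. This proves (10).

By (7), for $s<t\le0$,

$$|W^j(t)|^2\le Ce^{-\alpha(t-s)}+C\int_s^t(z^j\psi^j)_+.$$

Letting $j\to\infty$ and then $s\to-\infty$ gives $W^j(t)\to0$ for every $t\le0$. The same argument applied to (6) gives $z^j(t)\to0$ for every $t\le0$. Thus $P(D)\bar e_1=0$ with $\bar e_1$ constant. It follows that $\bar\xi=0$ and $N^j(0)\to0$. ∎

### 3.2. Boundedness for every tuning

Define the proper transfer function

$$K(s)=1+\frac{s}{\lambda}-\frac{P(s)}{Q(s)}.$$

When $Q$ is Hurwitz, let $\|K\|_1$ be $|K(\infty)|$ plus the $L^1$ norm of the impulse response of $K-K(\infty)$.

**Theorem 1.** *Consider (2)–(4) under Assumptions 1–3, with a regular reference and any tuning. Suppose that either*

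*(i) $n\in\{2,3\}$, or*

*(ii) $Q$ is Hurwitz and $\|K\|_1<1$.*

*Then every closed-loop signal is bounded. There are $B,C,c>0$, independent of $\kappa$ and of the initial data, such that*

$$N(t)\le Ce^{-c(t-\Delta)}N(\Delta)+B,\qquad t\ge\Delta,$$

*and $\limsup_{t\to\infty}|e(t)|\le C\kappa^{-1/2}$.*

**Proof.** We first show that every $\bar\xi\in\mathcal B$ is zero.

*Case (i).* Put $H=v^2/2$ for $n=2$, and $H=(v^2+\lambda_1e_2^2)/2$ for $n=3$. This is a positive definite form in $\xi$. For $t\ge\Delta$ we have $z=e_n+v$, and direct calculation gives

$$z\mu=\dot H+\lambda e_n^2. \tag{11}$$

By (9) and weak lower semicontinuity,

$$H(\bar\xi(t))+\lambda\int_s^t\big(\bar e_1^{(m)}\big)^2\le H(\bar\xi(s)),\qquad s<t\le0.$$

In particular, $\bar e_1^{(m)}\in L^2(-\infty,0)$.

Choose $s_i\to\infty$ such that $\bar\xi(\cdot-s_i)$ converges. The limit belongs to $\mathcal B$. Its first component is bounded and has zero $m$th derivative, so the limit is constant. By Lemma 3 it is zero. Thus $H(\bar\xi(-s_i))\to0$, and monotonicity of $H(\bar\xi)$ gives $\bar\xi=0$.

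*Case (ii).* Since $\bar\xi$ is bounded on $(-\infty,0]$ and $Q$ is Hurwitz, $\bar\xi$ is obtained from $\bar v$ by stable convolution over the whole past. In particular, $\bar p=\bar v-K*\bar v$. Moreover $z^j\mu^j\ge p^j\dot v^j$ by (8), so (9) gives $\bar p\,\dot{\bar v}\le0$ almost everywhere.

Suppose that $M=\sup|\bar v|>0$. On the nonempty open set where $|\bar v|>\|K\|_1M$, the functions $\bar p$ and $\bar v$ have the same sign. Hence $|\bar v|$ is nonincreasing there, and each component of this set extends to $-\infty$. It follows that $\bar v$, and with it $\bar\xi$, has a nonzero limit at $-\infty$. This limit is a constant element of $\mathcal B$, contrary to Lemma 3. Therefore $\bar v=0$ and $\bar\xi=0$.

In both cases there is now an integer $T$ such that all solutions satisfy

$$N(t)\le\tfrac12\max\Big\{T,\ \sup_{[t-T,t]}N\Big\},\qquad t\ge\Delta+T.$$

Otherwise, violations for $T=j$ would give a large sequence with $N^j(0)>1/2$. A subsequence of $\xi^j$ would converge to zero, contradicting Lemma 3.

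Let $M_k$ be the supremum of $N$ on $[\Delta+kT,\Delta+(k+1)T]$. Then $M_{k+1}\le\frac12\max\{T,M_k\}$, and $M_0\le C(1+N(\Delta))$ by Lemma 2. This proves the estimate on $N$, and $u$ is bounded by (3). Finally, (6) gives $\limsup z^2\le C(1+B^2)/\kappa$. The estimate on $e$ follows because $P$ is Hurwitz. ∎

**Remark 2.** Identity (11) says that the map $z\mapsto\mu$ is passive for $n\le3$. Theorem 1 recovers the order $\kappa^{-1/2}$ stated in [1], but not the explicit constant given there.

**Corollary 1.** *Condition (ii) holds for the following Hurwitz filters:*

*(a) $P=s^m+\lambda(s+1)^{m-1}$ with $\lambda\ge2^m$, for every $n\ge2$;*

*(b) $P=(s+c)^m$ with any $c>0$, for $2\le n\le5$.*

**Proof.** In (a), $K=\lambda^{-1}\sum_{i=1}^{m-1}\big(s/(s+1)\big)^i$, so $\|K\|_1\le(2^m-2)/\lambda<1$. The factorization $P=Q\,(1+s/\lambda-K)$ then shows that $P$ is Hurwitz.

In (b), a change of time scale preserves $\|K\|_1$. We may therefore take $c=1/m$, so that $\lambda=1$. The roots of $Q$ are

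$$s_k=\frac{-1+i\cot(\pi k/m)}{2m},\qquad 1\le k\le m-1.$$

Since $s_k+1/m=-\overline{s_k}$, we have $P(s_k)/Q'(s_k)=|s_k|^2$. Consequently

$$\frac PQ-s=\frac{m+1}{2m}+\sum_k\frac{|s_k|^2}{s-s_k},\qquad \sum_k|s_k|^2=\frac{m^2-1}{12m^2}. \tag{12}$$

This gives

$$\|K\|_1\le\frac{m-1}{2m}+2m\sum_k|s_k|^2=\frac{(m-1)(m+4)}{6m}.$$

The bound is less than $1$ for $m\le3$. For $m=4$ it equals $1$, and the inequality is strict because the poles have different imaginary parts. ∎

### 3.3. Divergence from order four

The counterexamples use the following class of networks.

**Assumption 4.** The entries of $S_f$ and $S_g$ are smooth, bounded and nonnegative on $\mathbb R^n$, and the first entry of $S_g$ is $1$.

We first reduce the construction of a plant to a differential inequality. In the next lemma $t_0$ serves as the initial time, so $e_f^*=0$ and $z=e_f$.

**Lemma 4.** *Let Assumption 4 hold. Let $y_d,e_1,W,G$ be smooth on $[t_0,\infty)$, with $y_d$ satisfying Assumption 3, $e_f(t_0)=0$, and $0<\inf G\le G\le b$. Suppose that $x=x_d+e$ is an injective immersion that avoids $\Omega_d$, and that $|x|\to\infty$. Suppose also that, whenever $z\ne0$,*

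$$\operatorname{sgn}(z)\,(G\dot z+\psi)+\Big(\kappa+\frac{1+\nu^2}{4\eta}\Big)|z|+b|\nu|\le0. \tag{13}$$

*Then there are smooth $f,g$ and functions $l_f,l_g$ satisfying Assumptions 1–2 for which $x$ solves (2)–(3) with the weights $W$.*

**Proof.** The curve is closed, embedded and disjoint from $\Omega_d$. Smooth functions on it therefore extend smoothly to $\mathbb R^n$, with any prescribed constant value near $\Omega_d$. Extend $G$ to a function $g$ with values in $[\frac12\inf G,2b]$ and $g=b$ near $\Omega_d$. Set $l_g(\chi_1,\chi_2)=|g(\chi_1)-g(\chi_2)|$.

Along the curve, put

$$\Phi=G(\dot z-\nu)+\kappa z+\psi,\qquad \varrho_0=(b-G)|\nu|+\frac{|z|(1+\nu^2)}{4\eta}.$$

By (13), $\operatorname{sgn}(z)\Phi\le-\varrho_0$ when $z\ne0$. Choose a smooth $\varrho(t)\ge\varrho_0+|\Phi|$, and define

$$\ell=\varrho-\varrho_0,\qquad F=\Phi+\frac{z\varrho^2}{\sqrt{z^2\varrho^2+\varepsilon_\varrho^2}}.$$

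Then $|F|\le\ell$. This is clear when $z=0$. Otherwise,

$$-\ell\le\operatorname{sgn}(z)\Phi\le\operatorname{sgn}(z)F\le-\varrho_0+\varrho=\ell.$$

Extend $F$ to a smooth $f$, and $\ell$ to a continuous $L$, both vanishing near $\Omega_d$. Set

$$l_f(\chi_1,\chi_2)=\max\{|f(\chi_1)-f(\chi_2)|,\ |L(\chi_1)-L(\chi_2)|\}.$$

Along the curve, $l_f(x,x_d)=\ell$. Hence $\varrho$ agrees with (3), and $f+u=G(\dot z-\nu)=g\dot x_n$. ∎

Next we define the motion to be realized. An *expanding cycle* of $P$ is a piecewise smooth function $w\in C^{m-1}(\mathbb R)$, together with numbers $0<t_1<T$ and $\gamma>1$, such that $w(t+T)=-\gamma w(t)$ and the signals $\bar z=P(D)w$, $\bar\mu=DQ(D)w$ satisfy:

- $\bar\mu=0$ and $\bar z>0$ on $(0,t_1)$, with $\bar z(0+)=0$ and $\bar z(t_1-)>0$;
- $\dot{\bar z}<0$ somewhere in $(0,t_1)$;
- $\bar z=0$ on $(t_1,T)$.

The state $\xi=(w,\dots,w^{(m-1)})$ thus alternates between two linear flows, and it never vanishes. On the *$Q$-flow*, $\bar\mu=0$ and $\bar z=p(\xi)$. On the *$P$-flow*, $\bar z=0$ and $\bar\mu=-\lambda p(\xi)$.

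**Lemma 5.** *For every $n\ge4$, some Hurwitz filter has an expanding cycle. For all sufficiently large $n$, the filter $(s+c)^{n-1}$ has one for every $c>0$.*

**Proof.** *First assertion.* Take

$$P=\big((s+\delta)^2+1\big)P_1(s),\qquad P_1=(s+\tfrac12)(s+\epsilon)^{m-3},$$

and begin with $\delta=0$. The sinusoid $w$ with $w^{(m-3)}=\sin t$ is an orbit of the $P$-flow, along which $\lambda p=w^{(m+1)}=\sin t$. Let $\xi^0$ be its state at $t=0$. The $P$-flow conserves the quadratic form

$$\mathcal A(\xi)=(P_1(D)w)^2+(DP_1(D)w)^2.$$

For $\epsilon=0$ we have $Q=\frac12s^{m-3}(s+1)^2$. The $Q$-orbit from $\xi^0$ then has $w^{(m-3)}=2-(2+t)e^{-t}$, and

$$p=1+(t-1)e^{-t},\qquad \mathcal A=\Big(1+\frac t2e^{-t}\Big)^2+\frac{(1-t)^2}{4}e^{-2t}.$$

At $t=2$, $\mathcal A>1+2e^{-2}>5/4=\mathcal A(\xi^0)$. For a fixed $t_1$ slightly larger than $2$, it follows that

$$\dot p(0)>0,\qquad p>0\text{ on }(0,t_1],\qquad \dot p(t_1)<0,\qquad \mathcal A(\xi(t_1))>\mathcal A(\xi^0).$$

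These conditions persist for a small $\epsilon>0$, which we fix. They also persist for initial states in a small closed ball $\mathcal D$ about $\xi^0$, taken in an affine hyperplane of $\{p=0\}$ that misses the origin.

From time $t_1$, follow the $P$-flow. The modes of $P_1$ decay. Uniformly over $\mathcal D$, the orbit therefore approaches a time shift of the original sinusoid, multiplied by $(\mathcal A(\xi(t_1))/\mathcal A(\xi^0))^{1/2}>1$. The shift depends continuously on the initial state $\xi\in\mathcal D$. Hence $p$ has a late transversal zero $T(\xi)$ at which the state equals $-\gamma(\xi)\Pi(\xi)$, with $\gamma(\xi)>1$ and $\Pi(\xi)\in\operatorname{int}\mathcal D$. The maps $T,\gamma,\Pi$ are continuous.

These are open conditions on a compact set of states over a bounded time. They persist for small $\delta>0$, when $\mathcal D$ is moved with the hyperplane $\{p=0\}$. Now $P$ is Hurwitz, and a Brouwer fixed point of $\Pi$ gives an expanding cycle.

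*Second assertion.* By time scaling, take $c=1/m$. We use the coordinates $v=Q(D)w$ and $h_k=(Q/(s-s_k))(D)w$, and write $\mu$ for $\bar\mu$. Replace the conjugate pair $h_1,h_{m-1}$ by $Y=2\overline{s_1}(s_1h_1+v)$. By (12),

$$\dot v=\mu,\qquad \dot h_k=s_kh_k+v,\qquad \dot Y=s_1Y+2\overline{s_1}\mu,$$

$$p=\operatorname{Re}Y+p_0,\qquad p_0=\frac{m+3}{2m}v+\sum_{k=2}^{m-2}|s_k|^2h_k.$$

Let $\omega_0=1/(2\pi)$ and $T_0=\pi/\omega_0$. Fix a small $\delta>0$, and take any $m$ so large that $|s_1-i\omega_0|\le\delta^3$. All estimates below are uniform in such $m$. Parametrize $(\gamma,T)$ by

$$\varsigma=\log\gamma-i\omega_0(T-T_0),\qquad |\varsigma|\le\delta^2.$$

Given a real $\mu\in C[-\delta,0]$, extend it by zero on $(0,T-\delta)$ and then by $\mu(t+T)=-\gamma\mu(t)$. Let $\|\mu\|$ be its maximum modulus on $[-\delta,0]$. For $2\le k\le m-2$ we have $\operatorname{Re}s_k<0$ and $|\operatorname{Im}s_k|\le\omega_0/2$, so $|\gamma+e^{s_kT}|\ge1/2$. The equations for $v$ and these $h_k$ therefore have unique solutions with the same scaling property as $\mu$.

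On $[-\delta,T-\delta]$ these solutions are $O(\delta\|\mu\|)$. Since $\sum|s_k|^2<1/12$, the same bound holds for $p_0$ there, and for $\dot p_0$ on $(0,T-\delta)$.

Set $Y(0)=-i-p_0(0)$. Then $p(0)=0$, and on $[-\delta,T-\delta]$,

$$p=\operatorname{Re}(-ie^{s_1t})+O(\delta\|\mu\|),$$

with a remainder that is linear in $\mu$. By contraction, the $P$-flow equation $\mu=-p$ on $[-\delta,0]$ has a unique solution. It is continuous in $\varsigma$ and satisfies $\mu=-\omega_0t+O(\delta^2)$.

It remains to impose $Y(T)=-\gamma Y(0)$. This condition reads

$$-\frac{e^{s_1T}}\gamma=1-\frac{2\overline{s_1}}{Y(0)}\int_{-\delta}^0e^{-s_1t}\mu\,dt=1-\omega_0^2\delta^2+O(\delta^3).$$

The left side is $\exp(-\varsigma+O(\delta^3))$. The condition thus becomes

$$\varsigma=\omega_0^2\delta^2+O(\delta^3),$$

with a right side that is continuous in $\varsigma$. Brouwer's theorem gives a solution, and this solution has $\gamma>1$.

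On $[0,T-\delta]$ we have $p=\sin\omega_0t+O(\delta^2)$ in $C^1$, with $p(0)=0$ and $p(T-\delta)=\omega_0\delta+O(\delta^2)$. This is an expanding cycle with $t_1=T-\delta$. ∎

**Theorem 2.** *Let $n\ge4$, and let $P$ be a Hurwitz filter with an expanding cycle, such as those of Lemma 5. Take any tuning and any networks satisfying Assumption 4. Then there are a smooth plant and functions $l_f,l_g$ satisfying Assumptions 1–2, a regular reference, and a solution of (2)–(4) along which $|e(t)|$ grows exponentially.*

**Proof.** We construct the data of Lemma 4. Three large parameters $M,b,k_0$ will be chosen in this order, and the constants $c,C$ do not depend on them.

*The error.* Choose nondegenerate closed intervals $J\subset\operatorname{int}J'$ and $J'\subset(0,t_1)$, with $\dot{\bar z}<0$ on $J'$. Let $\varphi$ be a smooth even probability density supported in $[-1,1]$ and nonincreasing on $[0,1]$. Put $\varphi_\epsilon=\epsilon^{-1}\varphi(\cdot/\epsilon)$, $A_k=\gamma^k$ and $\epsilon_k=A_k^{-3}$.

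For large $k$, set $e_1=\varphi_{\epsilon_k}*w$ between $kT+J$ and $(k+1)T+J$. On $kT+J$, join the two adjacent mollifications with a fixed smooth cutoff. There, $e_1-w\to0$ in $C^n$ as $k\to\infty$. Throughout the $k$th period, $|e|\ge cA_k$.

To describe that period, shift time by $kT$, multiply $z,\mu,\nu$ by $(-1)^k$, and write $A=A_k$, $\epsilon=\epsilon_k$. Then $0\le z\le CA$, and $z$ is supported in $[-\epsilon_{k-1},t_1+\epsilon]$. On $J'$ we have $\dot z\le-cA$.

Near $t=0$, both $\bar z$ and $\bar\mu$ are Lipschitz, because $p$ vanishes there. On the support of $z$, outside the layer $|t-t_1|\le\epsilon$, we thus have $\mu=o(1)$ and $|\dot z|\le CA$.

Near $t_1$, $\bar z=p\,1_{t<t_1}$ and $\bar\mu=-\lambda p\,1_{t>t_1}$, with $cA\le p\le CA$. In the layer, therefore,

$$\mu\le0,\qquad \dot z\le CA-cA\varphi_\epsilon(t-t_1),\qquad \min(z,|\mu|)\le CA\epsilon\,\varphi_\epsilon(t-t_1).$$

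The last inequality uses the monotonicity of $\varphi$, and it gives $z\mu^2\le C\varphi_\epsilon(t-t_1)$. For large $k$ we conclude that, over the whole period,

$$\dot z+\frac{z\mu^2}{2\eta}\le CA,\qquad \int z|\mu|\le CA. \tag{14}$$

*The reference.* Let $\beta$ be a nonzero smooth bump supported in $J$, with $0\le\beta\le1$. Choose a smooth $r$ with $r(t+T)=-r(t)$ and $r=1-M\beta$ near $[0,t_1]$. Antiperiodic functions have antiperiodic primitives, so there is an antiperiodic $y_d$ with $y_d^{(n)}=r$.

We perturb $y_d$ to make the state curve embedded. The multijet transversality theorem [17, Ch. II, Thm. 4.13] states that the smooth functions whose multijet is transverse to a given submanifold form a residual, hence dense, set in the Whitney topology. Apply it to $y=y_d+e_1$. Each of the conditions $x(t)=x(s)$ with $t\ne s$, and $\dot x(t)=0$, has codimension $n>2$. Hence a perturbation of $y_d$ smaller than $1/4$ in $C^{n+1}$, with $e_1$ fixed, makes $x$ an injective immersion.

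The reference remains regular. On the support of $z$,

$$\nu=\mu+M\beta-\vartheta(t),\qquad \tfrac34\le\vartheta\le\tfrac54.$$

*The weights.* Start at $t_0=k_0T+(t_1+T)/2$, where $z=0$. Give the first entry of $\hat W_g$ the value $MA_{k_0}$, set the other weights to zero, and solve (4). By (14), $z\nu$ is the sum of $M\beta|z|\ge0$ and a term whose $L^1$ norm over the $k$th period is at most $CA_k$. Variation of constants and Assumption 4 give

$$|\hat f|\le CA,\qquad (cM-C)A\le\hat g\le C(M+1)A.$$

The term $cMA$ comes from the bias node, through the preceding period or the initial value. All other contributions of $M\beta|z|$ are nonnegative.

*The gain.* Take $G$ smooth and $T$-periodic, with $1\le G\le b$, $G=b$ on $J$, and $G=1$ off $J'$.

Off $J$, on the support of $z$, we have $\nu\le-1/2$, $\nu^2\le2\mu^2+4$ and $G\dot z\le\dot z$. By (14), the left side of (13) is at most

$$CA-\big((cM-C)A-b\big)|\nu|.$$

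Fix $M$ so that this is negative whenever $A\ge b$.

On $J$, the left side of (13) is at most $-cbA+C_M(A+b)$, where $C_M$ is independent of $b$ and $k$. Fix $b$ large, and then $k_0$ large, so that this is negative as well. For large $k_0$ the curve also avoids $\Omega_d$. Lemma 4 now applies. ∎

**Remark 3.** Along these solutions, (5) and (7) give $\dot V+\dot E\le d-\kappa z^2$, so the function (1) tends to $-\infty$. The functions $f$ and $l_f$ are built along the trajectory and may grow rapidly. They cannot cause divergence on their own: for constant $g$ we have $V=gz^2/2$, and (5) and (7) prove boundedness in every order.

## 4. Incremental Adaptation and General References

The incremental law of [1] is

$$(I+\Sigma\Gamma)W(t)=W(t-\tau)+\Gamma z(t)S(t), \tag{15}$$

where $\tau>0$ is part of the tuning. Its initial history is taken to be bounded and piecewise continuous. We now drop the regularity of the reference and treat both laws together.

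**Theorem 3.** *Consider (2)–(3) with either (4) or (15), and any tuning.*

*(i) If $n=1$, every solution is bounded under Assumptions 1–3.*

*(ii) Let $n\ge2$, let $P$ be any Hurwitz filter, and let the networks satisfy Assumption 4. Then there are a smooth plant, functions $l_f,l_g$ and a smooth reference, satisfying Assumptions 1–3, for which some solution has $y(t)\to\infty$.*

**Proof.** (i) Here $\nu=-\dot y_d-\dot e_f^*$ is bounded. The function

$$U=\int_0^zr\,g(r+y_d+e_f^*)\,dr$$

lies between $az^2/2$ and $bz^2/2$. Integration by parts, as in Lemma 1, gives $\dot U\le gz\dot z+bq$. For (4), the estimates (5) and (7) yield

$$\frac d{dt}(U+E)\le-c(U+E)+C.$$

For (15), convexity gives $E(t)-E(t-\tau)\le z\psi-\alpha E(t)$. Hence

$$E_\tau(t)=\int_{t-\tau}^t(1+\alpha)^{1+(s-t)/\tau}E(s)\,ds$$

satisfies $\dot E_\tau\le z\psi-\tau^{-1}\log(1+\alpha)\,E_\tau$. The same argument, applied to $U+E_\tau$, bounds $z$. Then $W$ is bounded, because (15) is a contraction with bounded input.

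(ii) Put $\theta(t)=2^kt/\tau$ on $[k\tau,(k+1)\tau)$. Choose smooth $1$-periodic functions $\beta,Z,\tilde G$ with the following properties on $[0,1]$:

- $0\le\beta\le1$, with $\beta=1$ on $[0.45,0.55]$ and $\beta=0$ off $(0.4,0.6)$;
- $Z$ has mean zero, $Z(1/2)>0$, and $Z=-1$ off $(0.47,0.53)$;
- $1\le\tilde G\le b$, with $\tilde G=1$ on $[0.47,0.53]$ and $\tilde G=b$ off $(0.45,0.55)$.

They are constant near the integers, so their compositions with $\theta$ are smooth. For $M\ge1$, let $\nu^0=M(1-\beta)-\beta$, and let $\bar\nu\ge0.6M$ be its mean. Define

$$z=\bar\nu t-\int_t^\infty sZ(\theta(s))\,ds,\qquad G=\tilde G(\theta),$$

and let $e_1,y_d$ solve

$$P(D)e_1=z,\qquad (D+1)^ny_d=\bar\nu-\nu^0(\theta).$$

Both $Z(\theta)$ and $\bar\nu-\nu^0(\theta)$ have exponentially decaying primitives. It follows that

$$z=\bar\nu t+o(1),\quad x_d\to0,\quad x_2\to\bar\nu/\lambda_1,\quad \mu\to\bar\nu,\quad \nu=\nu^0(\theta)+o(1).$$

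In particular, Assumption 3 holds, and $x_1$ eventually increases to infinity.

Let $W$ be the response of the adaptation law to $zS$, switched on smoothly from zero at a late time. Each weight is the convolution of its input with a nonnegative, exponentially decaying kernel, which is discrete for (15). For large $t$ we get $|\hat f|\le Cz$, $|\hat g|\le CMz$, and

$$\hat g\ge(cM-C)z\quad\text{whenever }\beta(\theta(t))\ne0,$$

with $c,C$ independent of $M$ and $b$. For (4), the lower bound holds because $1-\beta$ has mean at least $0.8$. For (15), it holds because $\theta(t-\tau)\equiv\theta(t)/2\pmod1$, which forces $\beta(\theta(t-\tau))=0$.

Divide the left side of (13) by $z$. For $\theta\in[0.45,0.55]$ modulo $1$, the quotient is at most $C-cM+o(1)$. Elsewhere it is at most $C_M-b/\bar\nu+o(1)$. Choosing first $M$ and then $b$ large makes it at most $-1$ for all large $t$.

It remains to arrange that $z$ vanishes initially. Fix a late time $t_1$ with $\theta(t_1)\equiv1/2$, and let $t_0=t_1-\epsilon$ with $\epsilon<\tau$ small. On $[t_0,t_1]$, replace $z$ by $\chi z$, where $\chi$ is a smooth nondecreasing cutoff with $\chi(t_0)=0$ and $\chi=1$ near $t_1$. Keep $\nu$ unchanged, and integrate $P(D)e_1=\chi z$ and $y_d^{(n)}=\mu-\nu$ backward from $t_1$. For (4), integrate the weights backward too. For (15), keep them and redefine the history on $[t_0-\tau,t_1-\tau]$ so that (15) holds.

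These changes alter $x_1$, $x_d$ and $\psi$ by $O(\epsilon)$. On $[t_0,t_1]$ take $G=\dot z/(\dot z+\dot\chi z)>0$, computed with the original $z$. Then $G\,D(\chi z)\le\dot z$, so (13) persists for small $\epsilon$.

On $[t_0,t_1]$ and on a fixed interval after $t_1$, the modified error is nondecreasing and $\nu<0$, so $\dot x_n>0$. Beyond that interval, $x_1$ exceeds all its values on $[t_0,t_1]$. Since also $\dot x_1>0$ on $[t_1,\infty)$, the curve $x$ is an injective immersion. It avoids $\Omega_d$ because $x_1$ is large. Lemma 4 provides the plant. ∎

**Remark 4.** For $n\ge2$, Theorem 3 shows that regularity of the reference cannot be removed from Theorem 1. The controller of [1, Theorem 3], which also adapts the bounding functions, is a different design and is not addressed here.

## 5. Conclusion

For input gains between two positive constants, the desired-approximation controller with integral adaptation and regular references is unconditionally bounded exactly up to order three. In higher orders the error filter matters: some Hurwitz filters give boundedness for every tuning, while others admit divergence for every tuning under Assumption 4. When the highest reference derivative is only bounded, both adaptation laws are unconditionally bounded in order one alone.

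Two questions remain open. One is the first order at which $(s+c)^{n-1}$ fails for regular references; we have shown that it is finite and at least six. The other is the critical order of the incremental law for regular references.
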